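\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,cite}

\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title{Sharp Distortion-Power Tradeoffs for Locally Brownian Fields over Gaussian Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian field on $[0,T_0]$ is sampled by $N$ equally spaced sensors. They share a sum power $P$ and $K$ uses per snapshot of a Gaussian multiple access channel whose gains are bounded above and below. For fields that are locally Brownian with intensity $\sigma^2$, such as the Ornstein-Uhlenbeck process, we find the minimum distortion over all joint source-channel codes, with or without perfect feedback. With $R=K\log(1+\sqrt{NP/K})$, it is of order $1/(1+\min(N,R))$ for all $N,K,P$, and it is asymptotic to $\sigma^2T_0/(4R)$ when $NP/K\to\infty$ and $R=o(N)$. For the Ornstein-Uhlenbeck process and fixed $K$, this is $\pi^2/8$ times the cut-set bound. The underlying converse is non-asymptotic. It also shows that, for a Gauss-Markov chain of any length and at any bandwidth, no code can match the distortions of a Gaussian Berger-Tung separation scheme at every sensor with less than half of its received power. The factor one half is best possible. For fixed $K$, the asymptotic formula remains valid when the sensors overhear one another through equal gains, provided that the receiver noises have a fixed positive correlation or $P$ is superpolynomial in $N$.
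\end{abstract}

\section{Introduction}
Closely spaced sensors measure nearly the same thing, and the wireless channel adds whatever they transmit. A joint source-channel code can exploit both facts at once, which makes its limits hard to establish. The usual lower bound on the distortion is the cut-set bound, in which the sensors are merged into one encoder. In this paper, we prove a lower bound that accounts for the sensors being separate, and we show that it is asymptotically attained.

Liu and Ulukus \cite{LU,LUmarkov,LUlong} studied the reconstruction of a Gaussian random process over a cooperative multiple access channel, with a fixed number $K$ of channel uses per snapshot. For a class of processes whose Karhunen-Loeve eigenvalues decay as $k^{-x}$, they showed that the cut-set bound and a separation-based scheme both give a distortion of order $(\log NP)^{1-x}$ over a wide range of powers. For the Ornstein-Uhlenbeck process, the two constants in \cite{LUlong} differ by a factor of at least $3+\log2$. This leaves open whether the cut-set bound can be reached, and how much joint coding or feedback can gain. We answer these questions for locally Brownian processes, which correspond to $x=2$, on the multiple access channel with feedback and, under extra conditions, on the cooperative channel.

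Gastpar and Vetterli \cite{GV} showed that separation can be exponentially worse than joint coding in a sensor network. Exact solutions are known for noisy observations of one Gaussian variable \cite{Gastpar08}, and for a bivariate Gaussian source at low and at asymptotically high signal-to-noise ratio \cite{LT,LTfb}. These results concern matched bandwidths. Their converses, like the many-user bound of \cite{Jiang}, are cut-set bounds combined with constraints on the input correlation. In our problem, one channel use must carry a growing number of source components, most of them at low resolution. Lattice codes can compute linear combinations over the channel \cite{NG}, so one might hope to carry out the Karhunen-Loeve transform in the air. We show that no such scheme improves the leading constant.

Kashyap et al.\ \cite{Kashyap} and Neuhoff and Pradhan \cite{NP} showed that Berger-Tung coding \cite{Berger} of a Gaussian field needs only a bounded sum rate as the sensors become dense. Wagner, Tavildar and Viswanath \cite{WTV} proved that this coding is optimal for two encoders, and Wang, Chen and Wu \cite{WCW} gave an estimation-theoretic proof. These converses use the conditional independence of separately received messages, which is lost when the channel adds the signals. We restore it by splitting the channel noise between the sensors to the left and to the right of a point. The split depends on the point, but the resulting information terms all telescope into a single mutual information.

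Our main result (Theorem \ref{main}) is that, for locally Brownian processes, with or without feedback, the minimum distortion satisfies
\begin{align}
D^N\sim\frac{\sigma^2T_0}{2K\log(NP/K)} \label{intro}
\end{align}
whenever $NP/K\to\infty$ and $K\log(NP/K)=o(N)$. We also find the order of $D^N$ for all values of the parameters. We first derive a lower bound for Gauss-Markov processes that holds for any number of sensors, and deduce a sharp 3 dB limit on the received power that joint coding can save. We then extend the bound to locally Brownian processes and construct a matching scheme. Finally, we apply the results to the cooperative channel of \cite{LU}.

\section{System Model}
Let $S(t)$, $0\le t\le T_0$, be a zero-mean Gaussian process with continuous autocorrelation $\Sigma(t,s)$ and variance $v(t)$. The vector $\bS(t)\in\mathbb R^n$ collects $n$ independent snapshots at position $t$. We write $\bS$ for the whole block, and $\bS_{\le t}$, $\bS_{\ge t}$ for its restrictions. Sensor $i$ observes $\bS(t_i)$, for $i=1,\dots,N$, where $N\ge2$. The collector receives
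\begin{align}
Y(k)=\sum_{i=1}^N h_iX_i(k)+Z(k),\qquad k=1,\dots,nK, \label{mac}
\end{align}
where the $Z(k)$ are independent standard Gaussian variables.

In a code without feedback, $X_i(k)$ is a function of $\bS(t_i)$. In a code with feedback, it may also depend on the past outputs, and on a variable $\Omega$ that is known to all nodes and independent of the source and the noise. We regard $\Omega$ as the output at time zero, so it is part of the past $Y^{k-1}$ and of the full output $\bY$. The sum power constraint and the received power $\gamma$ are
\begin{align}
\frac1{nK}\sum_{k}\sum_iE[X_i(k)^2]\le P,\qquad
\gamma=\frac1{nK}\sum_kE\Big[\Big(\sum_ih_iX_i(k)\Big)^2\Big].
\end{align}
The distortion at position $t$ and the expected distortion are
\begin{align}
D(t)=\frac1nE\big\|\bS(t)-E[\bS(t)|\bY]\big\|^2,\qquad D=\frac1{T_0}\int_0^{T_0}D(t)\,dt .
\end{align}
Let $D^N$ and $D^N_{\rm fb}$ be the infima of $D$ over all block lengths and all codes without and with feedback, respectively. Clearly $D^N_{\rm fb}\le D^N$.

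In Sections \ref{secGM} and \ref{sec3dB}, the positions and the nonzero gains are arbitrary, and $K$ is any positive number for which $nK$ is an integer. Elsewhere, as in \cite{LU}, $t_i=(i-1)T_0/(N-1)$, $K$ is a positive integer, and $0<\bar h_l\le h_i\le\bar h_u$ for fixed $\bar h_l,\bar h_u$. Both $P$ and $K$ may vary with $N$. We put
\begin{align}
\Gamma=NP/K,\qquad R=K\log\big(1+\sqrt\Gamma\big).
\end{align}

We will also consider the cooperative channel, in which node $j$ receives
\begin{align}
Y_j=\sum_{i=0,\,i\ne j}^Nh_{ij}X_i+Z_j,\qquad j=0,\dots,N. \label{coop}
\end{align}
Here node $0$ is the collector, $\bar h_l\le h_{ij}\le\bar h_u$, and each node may use its own past received signals. The noises are jointly Gaussian and independent in time, with unit variance and pairwise correlation $\varrho\in[0,1]$. The channel of \cite{LU} has $\varrho=0$. We denote the minimum distortion on (\ref{coop}) by $D^N_{\rm co}$.

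Logarithms are natural. The letter $c$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend only on the process and on $\bar h_l,\bar h_u$.

\section{The Class of Locally Brownian Random Processes}
Divide $[0,T_0]$ into $q$ equal cells, and let $B_q$ consist of independent standard Brownian bridges on these cells. Let $\Sigma_q$ be its autocorrelation. We call $S$ locally Brownian with intensity $\sigma^2>0$, and write $S\in\mathcal B$, if the following conditions hold.

1. $E(S(t)-S(s))^2=\sigma^2|t-s|(1+o(1))$, uniformly as $|t-s|\to0$.

2. For each $\epsilon\in(0,1)$ there is an integer $q_0$ such that $\Sigma-(1-\epsilon)\sigma^2\Sigma_q$ is positive semidefinite for all $q\ge q_0$.

Condition 1 is used only for the upper bound, and implies $E(S(t)-S(s))^2\le c|t-s|$ for all $s,t$. Condition 2 is used only for the lower bound. It says that the fine detail in one cell cannot be learned from the other cells. Brownian motion and the Brownian bridge satisfy both conditions, since each is the sum of $\sigma B_q$ and an independent piecewise linear process. The Markov property is not required, as the next lemma shows.

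\begin{Lem}
Suppose $\Sigma(t,s)=\frac1{2\pi}\int f(\omega)e^{\mathrm i\omega(t-s)}d\omega$, where $f$ is positive and continuous, and $\omega^2f(\omega)\to\sigma^2$ as $|\omega|\to\infty$. Then $S\in\mathcal B$. In particular, $\mathcal B$ contains the Ornstein-Uhlenbeck process, $\Sigma(t,s)=\frac{\sigma^2}{2\eta}e^{-\eta|t-s|}$.
\end{Lem}
\begin{IEEEproof}
Condition 1 follows by dominated convergence after rescaling $\omega$ in $\frac1\pi\int(1-\cos\omega(t-s))f(\omega)d\omega$.

Let $\nu$ be a finitely supported signed measure on $[0,T_0]$. The variance of $\int B_q\,d\nu$ is the supremum of $(\int g\,d\nu)^2$ over absolutely continuous $g$ with $\|g'\|_2\le1$ that vanish at the cell boundaries and outside $[0,T_0]$. Such $g$ have $\|g\|_2\le T_0/q$. Also, $1/f(\omega)\le C_\epsilon+(1+\epsilon/2)\omega^2/\sigma^2$ for some $C_\epsilon$. The Cauchy-Schwarz inequality in the frequency domain gives
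\begin{align*}
\Big(\int g\,d\nu\Big)^2\le\Var\Big(\int S\,d\nu\Big)\,\frac1{2\pi}\int\frac{|\hat g|^2}{f}
\le\Var\Big(\int S\,d\nu\Big)\Big(\frac{C_\epsilon T_0^2}{q^2}+\frac{1+\epsilon/2}{\sigma^2}\Big).
\end{align*}
For large $q$ the last factor is at most $1/((1-\epsilon)\sigma^2)$, which proves condition 2.
\end{IEEEproof}

Rescaling position and amplitude multiplies all distortions by the same factor. In the proofs for $\mathcal B$ we therefore take $T_0=\sigma=1$.

\section{A Lower Bound on the Minimum Distortion}
\subsection{Gauss-Markov Random Processes}\label{secGM}
Let $S$ be Markov in $t$. We call an open interval regular if $v>0$ on it and, for $s<t$ in it, the correlation coefficient of $S(s)$ and $S(t)$ is
\begin{align}
\exp\Big(-\int_s^t\frac{\sigma^2(u)}{2v(u)}\,du\Big) \label{reg}
\end{align}
for a positive continuous function $\sigma^2(\cdot)$. For Brownian motion, the Brownian bridge and the Ornstein-Uhlenbeck process, this function is the constant intensity $\sigma^2$.

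Fix a code with feedback. Write $\bZ=\bZ'+\bZ''$, where the two terms are independent white Gaussian sequences of variance $1/2$, and define
\begin{align}
\bU=(\bY,\bZ').
\end{align}
An observer of $\bU$ can remove half of the noise, although the encoders still act on $\bY$ alone. By the chain rule and the Gaussian entropy bound,
\begin{align}
I(\bS;\bU)\le\sum_k\big[h(Y(k)-Z'(k))-h(Z''(k))\big]\le\frac{nK}2\log(1+2\gamma). \label{cap}
\end{align}

The next lemma is the main step. It combines the rectangle property of interactive protocols \cite{BJKS} with an orthogonality argument of the kind used in \cite{WCW}. Auxiliary outputs that control the dependence between the inputs of a feedback channel go back to \cite{HW}.

\begin{Lem}\label{three}
Let $r<t<s$, with no sensor in $(r,s)$. Suppose that $S(t)$ has correlation coefficient $e^{-\delta}$, $\delta>0$, with each of $S(r)$ and $S(s)$. Then
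\begin{align}
I(\bS(s);\bU|\bS_{\le t})+I(\bS(r);\bU|\bS_{\ge t})\ge n\delta\Big(\frac{v(t)}{D(t)}-1\Big). \label{local}
\end{align}
\end{Lem}
\begin{IEEEproof}
Let $\rho=e^{-\delta}$ and $W=\bS(t)/\sqrt{v(t)}$. By the Markov property,
\begin{align*}
\frac{\bS(r)}{\sqrt{v(r)}}=\rho W+\sqrt{1-\rho^2}\,G_-,\qquad
\frac{\bS(s)}{\sqrt{v(s)}}=\rho W+\sqrt{1-\rho^2}\,G_+,
\end{align*}
where $G_-$ and $G_+$ are standard Gaussian vectors, independent of $\bS_{\ge t}$ and of $\bS_{\le t}$, respectively. Let $A(k)=\sum_{t_i\le r}h_iX_i(k)$ and $B(k)=\sum_{t_i\ge s}h_iX_i(k)$, and put
\begin{align*}
\bT=(\Omega,\ \mathbf A+\bZ',\ \mathbf B+\bZ''),\qquad u_\pm=E[G_\pm|\bT,W].
\end{align*}
The output $\bY$ is a function of $\bT$.

First, given $\Omega$ and $\bS$, the density of $(\mathbf A+\bZ',\mathbf B+\bZ'')$ at $(y',y'')$ is
\begin{align*}
\prod_k\varphi\big(y'_k-A(k;\bS_{\le r},y^{k-1})\big)\ \prod_k\varphi\big(y''_k-B(k;\bS_{\ge s},y^{k-1})\big),
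\end{align*}
where $y=y'+y''$ and $\varphi$ is the $\mathcal N(0,1/2)$ density. Each product involves only one side of the source. Since $\bS_{\le t}$ and $\bS_{\ge t}$ are independent given $W$, they remain independent given $(\bT,W)$. Hence
\begin{align}
E\langle u_-,u_+\rangle=E\langle G_-,G_+\rangle=0. \label{orth}
\end{align}

Second, $\mathbf A$ is a function of $(\bS_{\le t},\bY)$. Thus, given $\bS_{\le t}$, the variables $\bT$ and $\bU$ determine each other, and
\begin{align}
I(\bS(s);\bU|\bS_{\le t})=I(G_+;\bT,\bS_{\le t})\ge I(G_+;\bT,W)
\ge-\frac n2\log\Big(1-\frac{E\|u_+\|^2}n\Big)\ge\frac12E\|u_+\|^2 . \label{plus}
\end{align}
Given $\bS_{\ge t}$, the variables $\bT$ and $(\bY,\bZ'')$ determine each other. Moreover, $(\bS,\bY,\bZ'')$ has the same law as $(\bS,\bU)$. The same argument therefore gives $I(\bS(r);\bU|\bS_{\ge t})\ge\frac12E\|u_-\|^2$. By (\ref{orth}), the left side of (\ref{local}) is at least $\frac12E\|u_-+u_+\|^2$.

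Third, let $\beta=\rho/\sqrt{1-\rho^2}$. The Gaussian vector $W-\beta(G_-+G_+)$ is uncorrelated with $\bS(r)$ and $\bS(s)$. By the Markov property it is independent of $(\bS_{\le r},\bS_{\ge s})$, and so of $\bY$. Put $\hat W=E[W|\bY]$ and $d=D(t)/v(t)$. We have $d>0$ because no sensor lies in $(r,s)$, and we may assume $d<1$. The independence just noted gives
\begin{align*}
\beta E\langle G_-+G_+,\hat W\rangle=E\langle W,\hat W\rangle=n(1-d).
\end{align*}
The vector $F=\hat W-(1-d)W$ is a function of $(\bT,W)$, and $E\|F\|^2=nd(1-d)$. As $G_\pm$ are independent of $W$, we get $\beta E\langle u_-+u_+,F\rangle=n(1-d)$. By the Cauchy-Schwarz inequality,
\begin{align*}
E\|u_-+u_+\|^2\ge n\beta^{-2}(1/d-1).
\end{align*}
Finally, $\beta^{-2}=e^{2\delta}-1\ge2\delta$.
\end{IEEEproof}

The variable $\bT$ depends on $t$, but $\bU$ does not. We can therefore add (\ref{local}) over all positions.

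\begin{Theo}\label{GM}
Let $S$ be Gauss-Markov, and let $\mathcal E$ be a finite union of disjoint regular intervals. Every code with feedback satisfies
\begin{align}
\int_{\mathcal E}\frac{\sigma^2(t)}4\Big(\frac1{D(t)}-\frac1{v(t)}\Big)dt\le\frac1nI(\bS;\bU)\le\frac K2\log(1+2\gamma). \label{GMbound}
\end{align}
\end{Theo}
\begin{IEEEproof}
Define $\Phi(t)=\frac1n[I(\bS_{\le t};\bU)-I(\bS_{\ge t};\bU)]$. This function is nondecreasing, and
\begin{align}
n[\Phi(T_0)-\Phi(0)]=2I(\bS;\bU)-I(\bS(0);\bU)-I(\bS(T_0);\bU). \label{total}
\end{align}
We claim that, for every regular interval $(r,s)$,
\begin{align}
\Phi(s)-\Phi(r)\ge\int_r^s\frac{\sigma^2(t)}2\Big(\frac1{D(t)}-\frac1{v(t)}\Big)dt. \label{incr}
\end{align}
Since $\Phi$ is nondecreasing and the integrand is nonnegative, it suffices to treat a compact subinterval that contains no sensor. Partition it by $\tau_0<\dots<\tau_M$ so that $\sigma^2/(2v)$ has the same integral $\delta$ over each piece. Apply Lemma \ref{three} to each triple $\tau_{j-1},\tau_j,\tau_{j+1}$. The chain rule gives
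\begin{align*}
I(\bS(\tau_{j+1});\bU|\bS_{\le\tau_j})\le I(\bS_{\le\tau_{j+1}};\bU)-I(\bS_{\le\tau_j};\bU),
\end{align*}
and likewise in the other direction. Summing, we obtain
\begin{align*}
\Phi(\tau_M)-\Phi(\tau_0)\ge\delta\sum_{j=1}^{M-1}\Big(\frac{v(\tau_j)}{D(\tau_j)}-1\Big).
\end{align*}
The function $D(t)$ is positive on the subinterval, and is continuous because $S$ is mean-square continuous. Letting $M\to\infty$ proves (\ref{incr}). The theorem follows from (\ref{cap}), (\ref{total}) and (\ref{incr}).
\end{IEEEproof}

For example, for the Ornstein-Uhlenbeck process, Jensen's inequality turns (\ref{GMbound}) into
\begin{align}
D\ge\frac{\sigma^2T_0}{2\eta T_0+2K\log(1+2\gamma)}
\end{align}
for every number of sensors and every block length.

\subsection{The Received Power That Joint Coding Can Save}\label{sec3dB}
Let $(S_1,\dots,S_N)$ be a Gauss-Markov chain with nonsingular covariance matrix $C$ and nonzero correlations between neighbors. Consider Berger-Tung coding \cite{Berger} in which test channel $i$ adds standard Gaussian noise to $\sqrt{\mu_i}S_i$, where $\mu_i\ge0$. Its error covariance and sum rate are
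\begin{align}
\Delta=(C^{-1}+\operatorname{diag}\mu)^{-1},\qquad R_\mu=\frac12\log\frac{\det C}{\det\Delta}.
\end{align}
Followed by time-division channel coding, it approaches the distortions $\Delta_{ii}$ at any received power above
\begin{align}
\gamma_{\rm sep}=e^{2R_\mu/K}-1 .
\end{align}
For lossless transmission under a received power constraint, separation is optimal \cite{Gastpar07}. In the lossy case it is not, but the following holds.

\begin{Theo}\label{3dB}
For every such chain, every $\mu$ and every $K$, a code with feedback whose distortion on $S_i$ is at most $\Delta_{ii}$ for all $i$ has $\gamma\ge\gamma_{\rm sep}/2$. The constant $1/2$ cannot be increased.
\end{Theo}
\begin{IEEEproof}
After changing signs and scales, we may assume that $S_i=S(t_i)$, where $\Sigma(t,s)=e^{-|t-s|}$, $t_1=0$ and $t_N=T_0$. Then $v=1$ and $\sigma^2=2$. Write $d_i=\Delta_{ii}$. Fix $i<N$, let $\ell=t_{i+1}-t_i$ and $\rho_i=e^{-\ell}$, and write $\chi^*=\Delta_{i,i+1}=r_i\sqrt{d_id_{i+1}}$.

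Conditioning on the test channel outputs multiplies the density of $(S_i,S_{i+1})$ by a function of $S_i$ and a function of $S_{i+1}$. The off-diagonal entry of the inverse covariance of this pair is therefore unchanged:
\begin{align}
\frac{r_i}{\sqrt{d_id_{i+1}}\,(1-r_i^2)}=\frac{\rho_i}{1-\rho_i^2}. \label{offd}
\end{align}
In particular, $r_i=e^{-\ell^*}$ for some $\ell^*>0$. Define
\begin{align}
J_i=\ell^*-\ell=\log\frac{1-\rho_i^2}{\sqrt{d_id_{i+1}}\,(1-r_i^2)}. \label{Ji}
\end{align}
Both $C$ and $\Delta$ are covariances of Markov chains, so $\det C=\prod(1-\rho_i^2)$ and $\det\Delta=\prod d_i\prod(1-r_i^2)$. Hence
\begin{align}
2R_\mu=\sum_{i=1}^{N-1}J_i+\frac12\log\frac1{d_1}+\frac12\log\frac1{d_N}. \label{Rsum}
\end{align}

We claim that $\Phi(t_{i+1})-\Phi(t_i)\ge J_i$. Let $e_i=\bS(t_i)-E[\bS(t_i)|\bY]$ and $\chi=\frac1nE\langle e_i,e_{i+1}\rangle$. As in \cite{WTV}, we distinguish two cases according to this error correlation.

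Suppose $\chi\ge\chi^*$. From $\bY$ and $\bS(t_i)$ one can estimate $\bS(t_{i+1})$ with error $e_{i+1}-(\chi^*/d_i)e_i$. Its mean square per coordinate is at most $d_{i+1}(1-r_i^2)$. Thus
\begin{align*}
I(\bS(t_{i+1});\bU|\bS_{\le t_i})\ge\frac n2\log\frac{1-\rho_i^2}{d_{i+1}(1-r_i^2)}.
\end{align*}
Adding the same bound in the other direction proves the claim.

Suppose $\chi<\chi^*$. For $0\le u\le\ell$, let $a_0=\sinh(\ell-u)/\sinh\ell$ and $a_1=\sinh u/\sinh\ell$. The variable $S(t_i+u)-a_0S_i-a_1S_{i+1}$ is independent of all the samples and has variance $2a_0a_1\sinh\ell$. By (\ref{offd}), $\sinh\ell=\sqrt{d_id_{i+1}}\sinh\ell^*$, so $\chi^*+\sinh\ell=\sqrt{d_id_{i+1}}\cosh\ell^*$. It follows that
\begin{align*}
D(t_i+u)\le a_0^2d_i+2a_0a_1\sqrt{d_id_{i+1}}\cosh\ell^*+a_1^2d_{i+1}.
\end{align*}
Substitute $y=(a_1/a_0)\sqrt{d_{i+1}/d_i}$, noting that $(a_1/a_0)'=1/(a_0^2\sinh\ell)$. Then
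\begin{align*}
\int_0^\ell\frac{du}{D(t_i+u)}\ge\int_0^\infty\frac{\sinh\ell^*\,dy}{1+2y\cosh\ell^*+y^2}=\ell^*,
\end{align*}
and the claim follows from (\ref{incr}).

We also have $I(\bS(t_i);\bU)\ge\frac n2\log(1/d_i)$ for $i=1$ and $i=N$. Now (\ref{total}) and (\ref{Rsum}) give $I(\bS;\bU)\ge nR_\mu$. By (\ref{cap}), $2\gamma\ge\gamma_{\rm sep}$.

For sharpness, take $K=1$, $C_{ij}=\rho^{|i-j|}$ and $\mu_i=\mu$ for all $i$. Then $\gamma_{\rm sep}=\det(I+\mu C)-1\ge N\mu$. Since $\Delta\succeq C-\mu C^2$, we have $\Delta_{ii}\ge1-\mu\frac{1+\rho^2}{1-\rho^2}$. Let
\begin{align*}
g=\mathbf 1^TC^{-1}\mathbf 1=1+(N-1)\frac{1-\rho}{1+\rho},
\end{align*}
and transmit uncoded, with $h_iX_i=\sqrt{\gamma/g}\,(C^{-1}\mathbf 1)_iS_i$. The received power is $\gamma$, and each distortion is $1-\frac{\gamma}{(1+\gamma)g}$. The constraints are met if $\frac\gamma{1+\gamma}=\mu g\frac{1+\rho^2}{1-\rho^2}$. Letting $\mu\to0$ and then $N\to\infty$, the ratio $\gamma/\gamma_{\rm sep}$ has limit at most $(1+\rho^2)/(1+\rho)^2$. This tends to $1/2$ as $\rho\to1$.
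\end{IEEEproof}

\subsection{The Random Processes in $\mathcal B$}
A joint code can also raise the received power by beamforming. This gain is limited, because the fine detail in a cell is known only to the sensors in that cell. The next lemma is a dependence balance bound in the sense of \cite{HW}. See \cite{SGK} for the exact sum capacity with equal powers. Here we need a bound that is uniform in the number of users and in the division of power among them.

\begin{Lem}\label{DB}
Let the source consist of independent parts $W_1,\dots,W_q$. Suppose that $Y(k)=\sum_jA_j(k)+Z(k)$, where $A_j(k)$ is a function of $(W_j,Y^{k-1})$, and that $\frac1{nK}\sum_{k,j}E[A_j(k)^2]\le g$. Then $I(W_1,\dots,W_q;\bU)\le nK\psi(g)$, where, for an absolute constant $c$,
\begin{align}
\psi(g)=\min\Big\{g,\ \frac12\log(1+g)+\frac12\log\log(e+g)+c\Big\}.
\end{align}
\end{Lem}
\begin{IEEEproof}
Write $W=(W_1,\dots,W_q)$. By independence, and arguing as in (\ref{cap}),
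\begin{align*}
I(W;\bU)\le\sum_jI\big(W_j;\bU\,\big|\,(W_l)_{l\ne j}\big)\le\sum_{j,k}\frac12\log\big(1+2E[A_j(k)^2]\big)\le nKg.
\end{align*}

For the second bound, let $\iota=I(W;\bY)/(nK)$, $\tilde Y(k)=Y(k)-E[Y(k)|Y^{k-1}]$ and $\xi=\operatorname{sgn}\tilde Y(k)$. Condition on a value of $Y^{k-1}$. Pinsker's inequality gives $\Var(E[\xi|W_j])\le2I(W_j;Y(k))$. Hence, under this conditioning,
\begin{align*}
E|\tilde Y(k)|=\Cov(Z(k),\xi)+\sum_j\Cov(A_j(k),\xi)\le1+\sum_j\sqrt{2E[A_j(k)^2]\,I(W_j;Y(k))}.
\end{align*}
Independence gives $\sum_jI(W_j;\bY)\le I(W;\bY)$. Averaging over $Y^{k-1}$ and $k$ with the Cauchy-Schwarz inequality, we get $\frac1{nK}\sum_kE|\tilde Y(k)|\le1+\sqrt{2g\iota}$. Every real variable $X$ has $h(X)\le\log(2eE|X|)$, so
\begin{align*}
\iota\le\log\big(2e(1+\sqrt{2g\iota})\big)-\tfrac12\log(2\pi e).
\end{align*}
Thus $e^{2\iota}\le c(1+g)(1+\iota)$. Since $1+\iota\le e^\iota$, this implies $\iota\le\log(c(1+g))$. Substituting back gives $\iota\le\frac12\log(1+g)+\frac12\log\log(e+g)+c$. Finally,
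\begin{align*}
I(W;\bU)-I(W;\bY)=I(W;\bZ'|\bY)\le h(\bZ')-h(\bZ'|\bZ)=\tfrac{nK}2\log2 .
\end{align*}
\end{IEEEproof}

\begin{Theo}\label{lower}
Let $S\in\mathcal B$. For all $N,K,P$, we have $1/D^N_{\rm fb}\le c(1+\min(N,R))$. If $\Gamma\to\infty$ and $R/N\to0$, then
\begin{align}
D^N_{\rm fb}\ge(1-o(1))\frac{\sigma^2T_0}{4R}.
\end{align}
\end{Theo}
\begin{IEEEproof}
Fix $\epsilon\in(0,1/2)$ and $q\ge q_0$. By condition 2, we may write $S=V+\sqrt{1-\epsilon}\,B_q$ with $V$ independent of $B_q$. Reveal the snapshots of $V$ to all nodes by including them in $\Omega$. Any code for $S$ then becomes a code for the Gauss-Markov process $\sqrt{1-\epsilon}\,B_q$, with no larger distortion.

At relative position $u$ in a cell, this process has variance $(1-\epsilon)u(1-u)/q$. Let $\mathcal E$ be the set where $\epsilon<u<1-\epsilon$. Then
\begin{align*}
\int_{\mathcal E}\frac{1-\epsilon}{4v(t)}\,dt\le\frac q2\log\frac1\epsilon,\qquad
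\int_{\mathcal E}\frac{dt}{D(t)}\ge\frac{(1-2\epsilon)^2}D .
\end{align*}
Assign each sensor to one cell that contains it. If $q\le N$, each cell has at most $2N/q$ sensors. Let $W_j$ be the block of bridges in cell $j$, and $A_j$ the contribution of its sensors to $Y$. By the Cauchy-Schwarz inequality, Lemma \ref{DB} applies with $g=2\bar h_u^2NP/q$. Theorem \ref{GM} now gives
\begin{align}
\frac{(1-\epsilon)(1-2\epsilon)^2}{4D^N_{\rm fb}}\le K\psi\Big(\frac{2\bar h_u^2NP}q\Big)+\frac q2\log\frac1\epsilon,\qquad q_0\le q\le N. \label{master}
\end{align}

If $\Gamma\to\infty$ and $R/N\to0$, take $q=\max(K,q_0)$. Then $q=o(R)$, and the right side of (\ref{master}) is at most $(1+o(1))R$. Letting $\epsilon\to0$ proves the second statement.

For the first statement, fix $\epsilon=1/4$. With $q=q_0(N-1)$, every sensor is on a cell boundary and learns nothing about $B_q$. Hence $D^N_{\rm fb}\ge(1-\epsilon)/(6q)$, that is, $1/D^N_{\rm fb}\le cN$. It remains to show that $1/D^N_{\rm fb}\le c(1+R)$. Take $q=q_0+\lceil R\rceil$. If $q>N$, the bound just proved suffices. Otherwise we use (\ref{master}). When $\Gamma\le1$, we have $R\ge K\sqrt\Gamma\log2$, and the first term on the right is at most $cK^2\Gamma/R\le cR$. When $\Gamma>1$, we have $q\ge K\log2$, and that term is at most $K\psi(c\Gamma)\le cR$.
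\end{IEEEproof}

\section{An Upper Bound on the Minimum Distortion}
Our scheme has an analog layer and a digital layer, and uses no feedback. The analog layer alone has the optimal order when $\Gamma$ is bounded. When $\Gamma$ is large, it supplies a rough estimate that starts the digital decoder and limits the effect of its errors.

\subsection{The Analog Layer}
Coherent transmission from cells matched to the scale of the field was proposed in \cite{BSN}, and phase modulation for estimation over a multiple access channel in \cite{TN}. We use both at all dyadic scales.

\begin{Lem}\label{analog}
Let $S\in\mathcal B$, and let $J\ge0$ be an integer with $2^J\le N-1$. One snapshot can be sent in at most $2^{J+2}$ channel uses, with total energy at most $c4^J/N$, so that the collector's estimate satisfies $E(S(t)-\check S(t))^4\le c4^{-J}$ for all $t$.
\end{Lem}
\begin{IEEEproof}
For $0\le j\le J$, put $u_j=J-j+1$ and $\theta_j=u_j2^{-j/2}$. A dyadic interval $I$ of length $2^{-j}$ contains $N_I\ge2^{-j}N/4$ sensors. It receives two channel uses, in which each of its sensors sends the real and imaginary parts of $u_je^{\mathrm iS(t_i)/\theta_j}/(h_iN_I)$. The total energy is at most $c\sum_j4^ju_j^2/N\le c4^J/N$. The collector obtains
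\begin{align*}
\zeta_I=\frac1{N_I}\sum_{t_i\in I}e^{\mathrm iS(t_i)/\theta_j}+\frac{Z_I}{u_j},
\end{align*}
where $Z_I$ has standard Gaussian real and imaginary parts.

Fix $t$, and let $I$ be the interval of level $j$ that contains it. Among the solutions $s$ of $e^{\mathrm is/\theta_j}=\zeta_I/|\zeta_I|$, let $\check s_j$ be the one nearest to $\check s_{j-1}$, where $\check s_{-1}=0$. The estimate is $\check S(t)=\check s_J$.

Let $s_j^*$ be the solution nearest to $S(t)$, and put $s^*_{-1}=0$. Since $|\arg z|\le\pi|z-1|$,
\begin{align*}
|s_j^*-S(t)|\le\pi\Big(\frac1{N_I}\sum_{t_i\in I}|S(t_i)-S(t)|+2^{-j/2}|Z_I|\Big).
\end{align*}
The $L^p$ norm of $s_j^*-S(t)$ is therefore at most $c\sqrt p\,2^{-j/2}$, for all $p\ge1$ and $j\ge-1$. It follows that the event $\mathcal F_j=\{|s_j^*-s_{j-1}^*|\ge\pi\theta_j\}$ has probability at most $2e^{-u_j^2/c}$.

If no $\mathcal F_j$ occurs, then $\check s_J=s_J^*$. If $\mathcal F_j$ is the first to occur, then $\check s_{j-1}=s^*_{j-1}$, and the final error is at most $|s_{j-1}^*-S(t)|+\pi\sum_{l\ge j}\theta_l$. This quantity has $L^8$ norm at most $cu_j2^{-j/2}$. By H\"older's inequality, the $L^4$ norm of the final error is at most
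\begin{align*}
c2^{-J/2}\Big(1+\sum_{u\ge1}u2^{u/2}e^{-u^2/(8c)}\Big),
\end{align*}
and the series converges.
\end{IEEEproof}

\subsection{The Digital Layer}
Neighboring sensors can beamform a digital message only if they select the same codeword. We keep the block length polynomial in $\log\Gamma$. This is long enough for efficient quantization and binning, and short enough that a whole cluster of sensors agrees without communicating. The quantizer is a Poisson codebook \cite{LEG}, and agreement follows from the min-wise selection principle of \cite{Broder}.

\begin{Theo}\label{upper}
Let $S\in\mathcal B$. If $\Gamma\to\infty$ and $R/N\to0$, then
\begin{align}
D^N\le(1+o(1))\frac{\sigma^2T_0}{4R}. \label{upsharp}
\end{align}
For all $N,K,P$, we have $D^N\le c/(1+\min(N,R))$.
\end{Theo}
\begin{IEEEproof}
We first prove (\ref{upsharp}). Put $b=\log\Gamma$, so that $R\sim Kb/2$. Fix $\epsilon\in(0,1/4)$. Below we fix a small $\alpha>0$ and an integer $L$, both depending only on $\epsilon$. In this proof, constants may depend on $\epsilon$. Set
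\begin{align*}
m=\Big\lfloor\frac{(1-3\epsilon)b}\alpha\Big\rfloor,\quad w=\frac1{Km},\quad\tau=\frac w{\alpha^2},\quad n=\lceil b^7\rceil,\quad M=\lceil Nwb^{-35}\rceil .
\end{align*}
Then $w\to0$ and $Nw\to\infty$.

If $K\ge b$, apply Lemma \ref{analog} to each snapshot with $J=\lfloor\log_2(K/b)\rfloor$. Otherwise put $\check S=0$. This takes a vanishing fraction of the channel uses and of the energy, and in both cases
\begin{align}
E(S(t)-\check S(t))^4\le c(b/K)^2. \label{rough}
\end{align}

Divide $[0,1]$ into $K$ equal cells. The cells use disjoint sets of at most $(1-\epsilon)n$ channel uses each, and are decoded separately. We describe one cell. Divide it into $m$ segments of length $w$. Cluster $j$ consists of the first $M$ sensors in segment $j$, and has diameter at most $2wb^{-35}$. Let $x_j$ be the position of its first sensor, which is within $o(w)$ of the start of the segment.

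\emph{Quantization.} Let $r_0=\sqrt{(n+2)\tau}$. Each cluster has an independent Poisson process of points $(x,z)\in\mathbb R^n\times[0,\infty)$, whose intensity is the reciprocal of the volume of a ball of radius $r_0$. Among the points whose $x$ is within $r_0$ of its observation, a sensor selects the one with the least $z$. Let $(\bQ_j,z_j)$ be the point selected by the sensor at $x_j$. Then $z_j$ is exponential with mean one. The errors $\bQ_j-\bS(x_j)$ are independent of each other and of the field. They are uniform on the ball of radius $r_0$, and so have variance $\tau$ per coordinate.

Put $\delta=b^{-14}$. All sensors of cluster $j$ select the same point if the following two events occur: their observations are within $\delta r_0$ of $\bS(x_j)$; and the point with least $z$ within distance $(1+\delta)r_0$ of $\bS(x_j)$ lies within distance $(1-\delta)r_0$. Since $E(S(t)-S(s))^4\le c|t-s|^2$, Kolmogorov's chaining bound gives
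\begin{align*}
E\max_{i\in\text{cluster }j}\|\bS(t_i)-\bS(x_j)\|^2\le cnwb^{-35}\le cr_0^2b^{-35}.
\end{align*}
The first event thus fails with probability at most $cb^{-7}$. The second fails with probability $1-(\frac{1-\delta}{1+\delta})^n\le2n\delta\le cb^{-7}$.

\emph{Prediction and interpolation.} Suppose for the moment that $S$ is Brownian motion, observed on an infinite grid of spacing $w$ in independent noise of variance $\tau$. Predict each observation from the earlier ones with weights $p_k=\alpha(1-\alpha)^{k-1}$, $k\ge1$. The error variance is
\begin{align*}
\frac w{\alpha(2-\alpha)}+\tau+\frac{\tau\alpha}{2-\alpha}=\tau\Big(1+\frac{2\alpha}{2-\alpha}\Big).
\end{align*}
Estimate the field at a grid point with weights $g_k=\frac\alpha{2-\alpha}(1-\alpha)^{|k|}$, $k\in\mathbb Z$. The error variance is
\begin{align*}
2w\sum_{k\ge1}\frac{(1-\alpha)^{2k}}{(2-\alpha)^2}+\tau\sum_kg_k^2\le\frac{4w}{\alpha(2-\alpha)^3}.
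\end{align*}
Using this estimate throughout the segment gives error variance at most $\frac w{2\alpha}(1+O(\sqrt\alpha))$.

Now truncate both sets of weights to $|k|\le L$ and rescale each to sum to one. For our process, define
\begin{align*}
\hat\bQ_j=\sum_{k=1}^Lp_k\bQ_{j-k}\quad(j>L),\qquad
\tilde\bS(t)=\sum_{|k|\le L}g_k\bQ_{j+k}\quad(t\text{ in segment }j,\ L<j\le m-L).
\end{align*}
Because the weights sum to one, the field enters the two error variances only through fixed linear combinations of values $E(S(t)-S(s))^2$ with $|t-s|\le(2L+1)w$. By condition 1, these differ from their values in the Brownian calculation by $o(w)$, uniformly. We can therefore fix $\alpha$ small and then $L$ large so that, eventually,
\begin{align}
\frac1nE\|\bQ_j-\hat\bQ_j\|^2\le\tau\big(1+(1+\epsilon)\alpha\big),\qquad
\frac1nE\|\bS(t)-\tilde\bS(t)\|^2\le(1+\epsilon)\frac w{2\alpha}. \label{filters}
\end{align}
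For $j\le L$, put $\hat\bQ_j=\check\bS(x_j)$. On the $2L$ remaining segments, put $\tilde\bS(t)=\bQ_j$. They have error variance at most $cw$ and form a vanishing fraction of the cell.

\emph{Binning.} Put $r_j=r_0\sqrt{1+(1+2\epsilon)\alpha}$ for $j>L$, and $r_j=r_0b^5$ for $j\le L$. We claim that
\begin{align}
\Pr\{\|\bQ_j-\hat\bQ_j\|>r_j\}\le cb^{-7}. \label{ball}
\end{align}
For $j\le L$, (\ref{rough}) gives $E\|\bQ_j-\hat\bQ_j\|^2\le cb^2r_0^2$, and Markov's inequality applies. For $j>L$, the difference is a sum of independent spherically symmetric vectors, each Gaussian or uniform on a ball. If such a vector has variance $v_k$ per coordinate, its squared norm has variance at most $2nv_k^2$. The squared norm of the sum then has variance at most
\begin{align*}
2n\sum_kv_k^2+4n\sum_{k<l}v_kv_l=2n\Big(\sum_kv_k\Big)^2 .
\end{align*}
Chebyshev's inequality and (\ref{filters}) give (\ref{ball}).

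Give each point of codebook $j$ an independent uniform label from a set of size at least $b^8(r_j/r_0)^n$. Each sensor sends the label of the point it selected. The collector treats $j=1,\dots,m$ in order. It looks for a unique point that has the received label, has $z\le b$, and is within $r_j$ of $\hat\bQ_j$. When computed from the true earlier points, $\hat\bQ_j$ is independent of codebook $j$. The expected number of wrong points in this region that carry the label of $\bQ_j$ is therefore at most $b^{-7}$. Also, $\Pr\{z_j>b\}=e^{-b}$.

\emph{Transmission.} The clusters transmit in turn. A label is a string of symbols $a$ that are integer multiples of $b$ with $|a|\le\bar h_l\sqrt{MP/2}$. To send $a$, sensor $i$ transmits $a/(Mh_i)$. The sum power is at most $P/2$, whether or not the sensors agree. If they agree, the collector receives $a+Z$, and rounding fails with probability at most $2e^{-b^2/8}$. Since $MP\ge\Gamma/(mb^{35})$, each symbol carries at least $b/2-c\log b$ nats. The cell therefore needs at most
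\begin{align*}
m+\frac{n\big[m(1+2\epsilon)\alpha/2+5L\log b\big]+8m\log b}{b/2-c\log b}
\le n\big[(1-3\epsilon)(1+2\epsilon)+o(1)\big]
\end{align*}
channel uses, which is eventually below $(1-\epsilon)n$. By the union bound, all the $\bQ_j$ of the cell are recovered except with probability at most $cb^{-6}$.

\emph{Distortion.} The collector computes $\tilde\bS(t)$ from the decoded points, and clips each coordinate to within $\lambda=b^2/\sqrt K$ of the corresponding coordinate of $\check\bS(t)$. If $|S-\check S|\le\lambda$, clipping does not increase the error, and the error is at most $2\lambda$ even after a decoding failure. If $|S-\check S|>\lambda$, the error is at most $2|S-\check S|$. By (\ref{rough}), failures and clipping add at most
\begin{align*}
c\lambda^2b^{-6}+\frac{4E(S-\check S)^4}{\lambda^2}\le\frac c{Kb^2}
\end{align*}
to the distortion. Together with (\ref{filters}), this gives
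\begin{align*}
D\le\frac{1+\epsilon}{1-3\epsilon}\cdot\frac{1+o(1)}{2Kb}
\end{align*}
on average over the codebooks. The power constraint holds for every realization of the codebooks, so some deterministic code does as well. Letting $\epsilon\to0$ proves (\ref{upsharp}).

We turn to the second statement. Since (\ref{upsharp}) holds along every admissible sequence, there are $\Gamma_0,\delta_0>0$ such that $D^N\le1/R$ whenever $\Gamma\ge\Gamma_0$ and $R\le\delta_0N$. The zero estimate always gives $D^N\le c$. If $\Gamma\le\Gamma_0$, use Lemma \ref{analog} with the largest $J$ permitted by $N$, by the $K$ channel uses and by the energy $KP$, or the zero estimate if there is no such $J$. This gives
\begin{align*}
D^N\le\frac c{1+\min(N,K,\sqrt{NKP})},
\end{align*}
which suffices because $R\le\sqrt{NKP}$ and $R\le cK$. Finally, if $R>\delta_0N$, lower the power until $R=\delta_0N$ and apply the preceding cases.
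\end{IEEEproof}

\section{Comparison of the Bounds}
Theorems \ref{lower} and \ref{upper} together give our main result.

\begin{Theo}\label{main}
Let $S\in\mathcal B$. On the multiple access channel (\ref{mac}), both $D^N$ and $D^N_{\rm fb}$ are
\begin{align}
\Theta\left(\frac1{1+\min\big(N,\ K\log(1+\sqrt{NP/K})\big)}\right), \label{order}
\end{align}
uniformly in $N$, $K$, $P$ and the gains. If $NP/K\to\infty$ and $K\log(NP/K)=o(N)$, then
\begin{align}
D^N\sim D^N_{\rm fb}\sim\frac{\sigma^2T_0}{2K\log(NP/K)}. \label{sharp}
\end{align}
\end{Theo}

We compare this with the cut-set bound of \cite{LU},
\begin{align}
D_l^N=D_p\Big(\frac K2\log\Big(1+P\sum_ih_i^2\Big)\Big),
\end{align}
where $D_p$ is the distortion-rate function of the process. Brownian motion and the Ornstein-Uhlenbeck process have eigenvalues $\lambda_k\sim\sigma^2T_0^2/(\pi k)^2$; see \cite{LUlong} for the latter. Reverse water-filling gives $D_p(r)\sim2\sigma^2T_0/(\pi^2r)$ as $r\to\infty$. For these two processes, under the conditions of (\ref{sharp}),
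\begin{align}
\frac{D^N}{D_l^N}\sim\frac{\pi^2}8\cdot\frac{\log(NP)}{\log(NP/K)}.
\end{align}

When $K$ is fixed, the ratio tends to $\pi^2/8\approx1.234$. This covers both a constant total power and a constant power per sensor. No joint source-channel code removes this factor, even with perfect feedback.

When $K$ grows, the second factor appears, because only a fraction of the sensors can beamform any given detail of the field. With unlimited bandwidth and energy $E_0=KP$ per snapshot, where $1\le NE_0\le N^2$, (\ref{order}) gives a distortion of order $(NE_0)^{-1/2}$. The cut-set bound is then of order $(NE_0)^{-1}$, so it has the wrong exponent.

We now return to the cooperative channel.

\begin{Cor}\label{cocor}
Let $S\in\mathcal B$, let $K$ be fixed, and suppose that $NP\to\infty$ and $\log(NP)=o(N)$. For arbitrary bounded gains,
\begin{align}
D_l^N\le D^N_{\rm co}\le(1+o(1))\frac{\sigma^2T_0}{2K\log(NP)}, \label{coup}
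\end{align}
where $h_i=h_{i0}$ in $D_l^N$. If all gains are equal, then with $\nu=\varrho+(1-\varrho)/(N+1)$,
\begin{align}
D^N_{\rm co}\ge(1-o(1))\frac{\sigma^2T_0}{2K\log(NP/\nu)}. \label{colow}
\end{align}
Hence, for equal gains, the upper bound in (\ref{coup}) is asymptotically exact if $\varrho>0$ is fixed, or if $\log P/\log N\to\infty$.
\end{Cor}
\begin{IEEEproof}
The first inequality in (\ref{coup}) is the cut-set bound, which depends only on the collector's channel. The second follows from Theorem \ref{upper}, whose code ignores all signals received by the sensors.

Suppose all gains equal $h$. The average $\bar Z$ of $Z_0,\dots,Z_N$ has variance $\nu$ and is independent of the differences $Z_j-\bar Z$. Include these differences, for all times, in $\Omega$, and let $Y=h\sum_{i=1}^NX_i+\bar Z$. Then
\begin{align*}
Y_0=Y+(Z_0-\bar Z),\qquad Y_j=Y+(Z_j-\bar Z)+hX_0-hX_j .
\end{align*}
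The collector's input $X_0$ is a function of past values of $Y_0$. Thus every node can compute its received signals from $\Omega$, its own inputs and the values of $Y$. Any cooperative code is therefore a code with feedback for (\ref{mac}) with noise variance $\nu$. Rescaling replaces $P$ by $P/\nu$, and Theorem \ref{lower} gives (\ref{colow}).
\end{IEEEproof}

For the Ornstein-Uhlenbeck process, (\ref{coup}) narrows the gap between the bounds of \cite{LU} to the factor $\pi^2/8$. With equal gains and independent noises, (\ref{colow}) shows that the cut-set bound is not asymptotically attainable when $P=N^a$ with $a>(16-\pi^2)/(\pi^2-8)\approx3.28$, and that the factor $\pi^2/8$ is exact at the superpolynomial powers covered by the corollary.

\section{Conclusion}
For locally Brownian fields on the Gaussian multiple access channel, we found the order of the minimum distortion for all numbers of sensors, bandwidths and powers. We found its exact constant when $NP/K\to\infty$ and the sampling error is negligible. Feedback changes neither. The constant is that of Berger-Tung coding, so in this regime the sensors need joint coding only to agree on codewords and transmit them coherently. The converse rests on splitting the channel noise in two, and the resulting factor of two in received power is best possible.

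Three questions remain open here. We do not know the constant when $NP/K$ stays bounded. The converse relies on a first-order Markov structure, and does not cover eigenvalue decay rates $x\ne2$. On the cooperative channel with independent noises and polynomial power, which includes the two main cases of \cite{LU}, Corollary \ref{cocor} bounds the constant but does not determine it.

\end{document}
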